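\documentclass{llncs}
\usepackage{times,amsmath,amssymb}

\newenvironment{zproof}{\begin{proof}}{\hfill$\Box$\end{proof}}
\newcommand{\infest}{\mathrel{|\kern-.47em\sim}}
\newcommand{\HT}{\mathbf{HT}}
\newcommand{\half}{\tfrac12}

\begin{document}
\title{A Truth-Table Proof of Interpolation\\ in Propositional Equilibrium Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gabbay, Pearce and Valverde established interpolation for the closed-world and
open-world inference relations of propositional equilibrium logic by reducing
it to interpolation in the logic of here-and-there. We prove both results
directly from the truth tables, using no earlier interpolation or definability
theorem. One explicit formula serves for both relations, whether or not the
premise has equilibrium models. For closed-world inference from a premise that
has an equilibrium model, we also give an interpolant of size linear in the
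conclusion.
\end{abstract}

\section{Introduction}

An interpolation theorem says that an inference can be routed through the
vocabulary common to its premise and its conclusion. For \emph{equilibrium
logic}, the non-monotonic system underlying Answer Set Programming (ASP), two
such theorems were obtained by Gabbay, Pearce and Valverde~\cite{GPV10,GPV11}.
They concern a closed-world relation $\infest_{cw}$ and an open-world relation
$\infest_{ow}$. If $\alpha\infest_{cw}\beta$, respectively
$\alpha\infest_{ow}\beta$, then some $\gamma$ in the common variables satisfies
\[
\alpha\infest_{cw}\gamma \;\;\&\;\; \gamma\infest_{cw}\beta,
\qquad\text{respectively}\qquad
\alpha\infest_{ow}\gamma \;\;\&\;\; \gamma\models\beta,
\]
where $\models$ is consequence in the three-valued logic $\HT$ of
here-and-there. Their argument has two stages. It first defines the equilibrium
models of $\alpha$ by a formula, and then applies to this formula Maksimova's
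interpolation theorem for $\HT$~\cite{Ma77}.

In classical propositional logic one stage is enough. One lists the models $v$
of the premise and records their values on the set $S$ of common variables:
\begin{equation}\label{eq:classical}
\bigvee_{v}\ \bigwedge_{p\in S}\bigl(p\leftrightarrow v(p)\bigr).
\end{equation}
This cannot be copied in $\HT$, where no formula has the constant value $\half$.
Our observation is that in (\ref{eq:classical}) one may write
$\bigwedge_{q\in S}(q\lor\neg q)$ in place of $\half$. This formula either has
the right value or has the value $1$, and the second possibility does no harm,
since changing every $\half$ to $1$ turns models into models. With this change
the classical proof goes through for equilibrium logic.

\subsection{What is proved}

Proposition~\ref{prop:main} contains the two interpolation theorems of
\cite{GPV10} (Propositions~6 and~7 there, with Corollary~1) for arbitrary
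propositional formulas, including the sharper form given there to the
closed-world theorem. Section~2 proves the two elementary facts that we need,
and Section~3 gives the argument. Section~4 adds two shortcuts for premises
with equilibrium models. Section~5 credits the ingredients and compares the
proof with the alternatives. The first-order case is not considered.

\section{Logical Preliminaries}

Formulas are built from variables and $\bot,\top$ by $\land,\lor,\to,\neg$. We
abbreviate $(\varphi\to\psi)\land(\psi\to\varphi)$ as
$\varphi\leftrightarrow\psi$ and write $V(\varphi)$ for the set of variables of
$\varphi$. An empty conjunction is $\top$ and an empty disjunction is
$\bot$.\footnote{As in any statement of interpolation, constants are needed when
no variable is shared. If some $p$ is shared, they can be replaced by $p\to p$
and $p\land\neg p$.}

\subsection{The Truth Tables of Here-and-There}

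A \emph{valuation} on a finite set $U$ of variables is a map
$v\colon U\to\{0,\half,1\}$. It is the same thing as a here-and-there
interpretation $\langle H,T\rangle$, with $H=\{p: v(p)=1\}$ and
$T=\{p: v(p)>0\}$. Formulas over $U$ are evaluated by reading
$\bot,\top,\land,\lor$ as $0,1,\min,\max$, and
\[
x\to y=\begin{cases}1&\text{if }x\le y,\\ y&\text{otherwise,}\end{cases}
\qquad\qquad \neg x=x\to 0 .
\]
We call $v$ a \emph{model} of $\varphi$, written $v\models\varphi$, if
$v(\varphi)=1$. Thus $v\models\varphi\leftrightarrow\psi$ iff
$v(\varphi)=v(\psi)$. We write $\varphi\models\psi$ if every model of $\varphi$
on $U$ is a model of $\psi$; the choice of $U\supseteq V(\varphi)\cup V(\psi)$
is immaterial. As in \cite{GPV10}, derivability $\vdash$ in $\HT$ is identified
with $\models$ by the usual completeness theorem.

The \emph{rounding} $v^+$ of $v$ is obtained by changing each $\half$ to $1$. A
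valuation is \emph{total} if $v^+=v$.

\subsection{Equilibrium Models and Entailment}

An \emph{equilibrium model} of $\alpha$ on $U\supseteq V(\alpha)$ is a total
model of $\alpha$ on $U$ that is not the rounding of any other such model,
total or not (cf.~\cite{Pe06}). The following facts are standard.

\begin{lemma}\label{lem:basic}
\textup{(a)} If $v\models\alpha$, then $v^+\models\alpha$.
\textup{(b)} The equilibrium models of $\alpha$ on $U$ are those on
$V(\alpha)$, extended by the value $0$.
\end{lemma}
\begin{zproof}
(a) Rounding commutes with $\min$ and $\max$ because it is monotone, and with
$\to$ and $\neg$ because $x\to y$ is $0$ exactly when $x>0$ and $y=0$. So
$v^+(\alpha)$ is the rounding of $v(\alpha)$.

(b) An equilibrium model is $0$ outside $V(\alpha)$, since a value $1$ there
could be lowered to $\half$. If $v$ is $0$ outside $V(\alpha)$, so is every $u$
with $u^+=v$. For such $v$ the equilibrium condition is therefore the same on
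$U$ as on $V(\alpha)$.
\end{zproof}

A formula is \emph{coherent} if it has an equilibrium model. By (b) this does
not depend on $U$.

\begin{definition}[\cite{GPV10}]\label{def:ent}
Let $U=V(\alpha)\cup V(\beta)$. For coherent $\alpha$:
\begin{enumerate}
\item $\alpha\infest_{cw}\beta$ means that every equilibrium model of $\alpha$
on $U$ satisfies $\beta$;
\item $\alpha\infest_{ow}\beta$ means that every extension to $U$ of an
equilibrium model of $\alpha$ on $V(\alpha)$ satisfies $\beta$.
\end{enumerate}
For incoherent $\alpha$, both relations mean $\alpha\models\beta$.
\end{definition}
Both relations contain $\models$. They coincide when
$V(\beta)\subseteq V(\alpha)$, and in that case we omit the subscript.

\section{Interpolation by Truth Tables}

Fix a formula $\alpha$ and a set $S\subseteq V(\alpha)$. Let $K$ consist of the
equilibrium models of $\alpha$ on $V(\alpha)$ if there are any, and of all its
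models on $V(\alpha)$ otherwise. In either case $K$ is closed under rounding:
equilibrium models are total, and otherwise Lemma~\ref{lem:basic}(a) applies.
In either case, too, $\alpha\infest_{ow}\beta$ says that all extensions of
members of $K$ satisfy $\beta$. Put
\[
c_0=\bot,\qquad c_{1/2}=\bigwedge_{q\in S}(q\lor\neg q),\qquad c_1=\top ,
\]
and
\begin{equation}\label{eq:gamma}
\gamma=\bigvee_{v\in K}\ \bigwedge_{p\in S}\bigl(p\leftrightarrow c_{v(p)}\bigr).
\end{equation}

\begin{lemma}\label{lem:table}
A valuation $w$ whose domain includes $S$ satisfies $\gamma$ iff it agrees on
$S$ with some member of $K$.
\end{lemma}
\begin{zproof}
If $w$ takes the value $\half$ somewhere on $S$, then $w(c_{1/2})=\half$, so the
disjunct for $v$ holds iff $w=v$ on $S$, and we are done. Otherwise
$w(c_{1/2})=1$, so it holds iff $w=v^+$ on $S$. This suffices, because
$v^+\in K$ and, conversely, $w=v$ on $S$ now implies $w=v^+$ on $S$.
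\end{zproof}

\begin{proposition}[Interpolation]\label{prop:main}
The formula $\gamma$ satisfies $V(\gamma)\subseteq S$ and $\alpha\infest\gamma$.
Let $\beta$ be any formula with $V(\alpha)\cap V(\beta)\subseteq S$, and let
$V(\beta)\smallsetminus V(\alpha)=\{B_1,\dots,B_n\}$.
\begin{enumerate}
\item If $\alpha\infest_{ow}\beta$, then $\gamma\models\beta$.
\item If $\alpha\infest_{cw}\beta$, then
$\gamma\land\neg B_1\land\dots\land\neg B_n\models\beta$ and
$\gamma\infest_{cw}\beta$.
\end{enumerate}
\end{proposition}
\begin{zproof}
Only variables of $S$ occur in (\ref{eq:gamma}). By Lemma~\ref{lem:table} each
member of $K$ satisfies $\gamma$, so $\alpha\infest\gamma$.

Let $w$ be a model of $\gamma$ on $V(\alpha)\cup V(\beta)$, and choose $v\in K$
agreeing with $w$ on $S$. Extend $v$ to a valuation $w'$ by setting
$w'(B_i)=w(B_i)$. Every variable of $\beta$ lies in $S$ or is some $B_i$, so
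$w(\beta)=w'(\beta)$.

1. Since $w'$ extends a member of $K$, it satisfies $\beta$. Hence so does $w$.

2. If $\alpha$ is incoherent, the hypothesis is that of part~1, and
$\gamma\models\beta$ gives both conclusions. Let $\alpha$ be coherent. If $w$
satisfies every $\neg B_i$, then $w'$ is an equilibrium model of $\alpha$ by
Lemma~\ref{lem:basic}(b). So $w'$, and hence $w$, satisfies $\beta$. This is the
first conclusion. By Lemma~\ref{lem:table}, $\gamma$ has a model on $S$ and all
its models on $S$ are total, so $\gamma$ is coherent. Its equilibrium models on
$V(\gamma)\cup V(\beta)$ satisfy every $\neg B_i$ by Lemma~\ref{lem:basic}(b),
and hence satisfy $\beta$ by the first conclusion.
\end{zproof}

Taking $S=V(\alpha)\cap V(\beta)$, part~1 is Proposition~7 of \cite{GPV10},
part~2 is its Proposition~6, and the case $n=0$ is its Corollary~1. This
completes the proof of those results. Since $\gamma$ depends only on $\alpha$
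and $S$, it is moreover a \emph{uniform} interpolant.

The theorem imported in the original proof now comes out as a special case.

\begin{corollary}[\cite{Ma77}]\label{cor:ht}
If $\varphi\models\psi$, there is a formula $\gamma$ over
$V(\varphi)\cap V(\psi)$ with $\varphi\models\gamma$ and $\gamma\models\psi$.
\end{corollary}
\begin{zproof}
Let $\alpha=\varphi\land\neg\neg r$, where $r$ occurs in neither formula. Then
$\alpha$ is incoherent, since in any total model $r$ can be lowered from $1$ to
$\half$. Proposition~\ref{prop:main} gives $\gamma$ over
$V(\varphi)\cap V(\psi)$ with $\alpha\models\gamma$ and $\gamma\models\psi$.
Giving $r$ the value $1$ shows that $\varphi\models\gamma$.
\end{zproof}

\section{Two Shortcuts for Answer Set Semantics}

Read a finite ground disjunctive program as the conjunction of its rules. Then
$T$ is an answer set iff $\langle T,T\rangle$ is an equilibrium
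model~\cite{Pe97}. In \cite{GPV10} skeptical inference from a coherent program
is accordingly identified with $\infest_{cw}$, so Proposition~\ref{prop:main}
applies to it. In this setting one need not even list the models.

\begin{proposition}\label{prop:linear}
Let $\alpha$ be coherent and $\alpha\infest_{cw}\beta$. Put
$S=V(\alpha)\cap V(\beta)$, and obtain $\beta_0$ from $\beta$ by writing $\bot$
for each of its variables $B_1,\dots,B_n$ outside $S$. Then
\[
\gamma_0=\beta_0\land\bigwedge_{q\in S}(q\lor\neg q)
\]
is a formula over $S$, of size linear in that of $\beta$, such that
$\alpha\infest\gamma_0$,
$\gamma_0\land\neg B_1\land\dots\land\neg B_n\models\beta$ and
$\gamma_0\infest_{cw}\beta$.
\end{proposition}
\begin{zproof}
When every $B_i$ is $0$, the formulas $\beta$ and $\beta_0$ have the same value.
This gives the second entailment. It also gives the first, since the
equilibrium models of $\alpha$ on $V(\alpha)\cup V(\beta)$ are total, satisfy
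$\beta$ and make every $B_i$ zero. So $\gamma_0$ has a model on $S$. All such
models are total, hence $\gamma_0$ is coherent. The third entailment now follows
from the second and Lemma~\ref{lem:basic}(b).
\end{zproof}

For queries that are conjunctions of literals, Proposition~9 of \cite{GPV10}
provides a uniform interpolant that is itself a program. Its proof uses the
forgetting algorithm of Eiter and Wang~\cite{EW08}, which can also be avoided.

\begin{proposition}[\cite{GPV10}]
Let $\Pi$ be a finite, ground, coherent disjunctive program and
$S\subseteq V(\Pi)$. There is a program $\Pi'$ with $V(\Pi')=S$ and
$\Pi\infest\Pi'$ such that $\Pi\infest\varphi$ implies $\Pi'\infest\varphi$ for
every conjunction $\varphi$ of literals over $S$.
\end{proposition}
\begin{zproof}
Let $F$ be the set of atoms of $S$ that belong to every answer set of $\Pi$, and
put $\Pi'=F\cup\{p\to p: p\in S\}$. Then $\Pi\infest\Pi'$, and $F$ is the only
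answer set of $\Pi'$. Let $p\in S$. If $\Pi\infest p$ then $p\in F$. If
$\Pi\infest\neg p$ then $p\notin F$, because $\Pi$ has an answer set.
\end{zproof}

\section{Earlier Proofs and Related Work}

Interpolation for $\HT$ is due to Maksimova~\cite{Ma77}. Baaz and
Veith~\cite[Sect.~4.1.1]{BV99} gave an elementary construction, which we
describe following \cite{We26a}: replace the unwanted variables in all possible
ways by $\bot$, $\top$ and the retained variables, and take the disjunction of
the results. The idea of letting the retained vocabulary supply the missing
truth value is thus already present there. The formula $c_{1/2}$ supplies it
without our having to choose a variable. The constructions of Heuer and
Wernhard~\cite{HW24} and Wernhard~\cite{We26a,We26b} pass through a classical
encoding, a sequent calculus or an intermediate logic. They aim at control of
polarities and at practical computation. Formula (\ref{eq:gamma}), which can be
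exponentially long, offers neither.

The shortest route to the theorems of \cite{GPV10} that we know from the
literature is the original reduction, with the Baaz--Veith construction in place
of Maksimova's theorem. It builds and verifies a formula $\alpha'$ defining the
equilibrium models. It uses the deduction theorem to move the $\neg B_i$ into
the conclusion. It then builds and verifies a second formula, the
$\HT$-interpolant, and here closure under rounding is needed just as in our
proof. The present argument replaces these three steps by
Lemma~\ref{lem:table}.

The reduction also needs a fourth step, not spelled out in \cite{GPV10}, because
an arbitrary $\HT$-interpolant may be incoherent. For $\alpha=\alpha'=p$ and
$\beta=\neg\neg p\land\neg q$, the formula $\neg\neg p$ interpolates between
$\alpha'$ and $\neg q\to\beta$. It has no equilibrium model, so
$\neg\neg p\infest_{cw}\beta$ fails under Definition~\ref{def:ent}. This is
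easily repaired by conjoining $c_{1/2}$. Formula (\ref{eq:gamma}) needs no such
adjustment.

Restricting models to the common variables is the familiar method behind
(\ref{eq:classical}). Gabbay and Schlechta developed it for non-monotonic
logics, and obtained a definable semantic interpolant for equilibrium logic
presented by a choice function on models~\cite[Sect.~5.3.6]{GS10}. Theirs is the
closest precedent for our treatment of coherent premises, where
(\ref{eq:gamma}) reduces to (\ref{eq:classical}). Restricting equilibrium models
does not, however, reach the incoherent case of Definition~\ref{def:ent}, which
by the proof of Corollary~\ref{cor:ht} contains all of $\HT$-interpolation.

That every set of valuations closed under rounding is definable follows from the
normal forms of Cabalar and Ferraris~\cite{CF07}; see also \cite{Ag15}. So the
existence of a formula as in Lemma~\ref{lem:table} is known. Formula
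(\ref{eq:gamma}) is a variant of their disjunctive form, in which the single
formula $c_{1/2}$ replaces the double negations and pairwise implications that
describe the variables of value $\half$. Uniform interpolation is known as
well, through the forgetting operators of Wang et al.\ for answer
sets~\cite{WWZ13} and for $\HT$~\cite{WZZZ14}; see \cite{JKK25} for a survey.
Amir~\cite{Am02} had earlier studied interpolation for stable models over a
classical base. What we offer in Section~3 is therefore the form of the
interpolant and the single short argument covering all cases, rather than a new
existence theorem.

\section{Conclusions}

Both interpolation theorems for propositional equilibrium logic follow by the
classical truth-table method, once a conjunction of excluded middles stands in
for the middle truth value. The proof uses only that rounding preserves models
and that equilibrium models make unmentioned variables false. It relies on
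listing finitely many valuations, so it does not by itself address the
quantified systems studied in \cite{GPV11}.

\end{document}
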